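\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Cc}{C_{\mathrm{cen}}}
\newcommand{\Cs}{C_{\mathrm{sil}}}
\newcommand{\Thom}{\Theta_{\mathrm{hom}}}
\newcommand{\Thet}{\Theta_{\mathrm{het}}}
\newcommand{\Tcor}{\Theta_{\mathrm{cor}}}

\title{The Communication Cost of Optimal Regret\\ in Multiplayer Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the multiplayer multi-armed bandit problem with collision sensing, the DPE algorithm of Proutiere and Wang matches the optimal centralized regret with a finite expected number of collisions. This result assumes identical players and independent arms. We determine how much communication optimal regret requires without these assumptions. If the means depend on the player, finitely many collisions do not suffice, but any budget that grows to infinity does. If the arms may be correlated, a budget of $g(T)$ collisions suffices if and only if $g(T)/\log\log T\to\infty$, and such a budget suffices in every regular structured model. We also identify the regret constant below this threshold. It is the value of the Graves--Lai program with the KL divergence replaced by Cram\'er's rate function. Finite expected communication comes arbitrarily close to it. No policy in which one player at a time acts on her private rewards, as in DPE, can beat it with $o(\log\log T)$ collisions.
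\end{abstract}

\section{The structured multiplayer MAB problem}\label{sec:model}

There are $M\ge2$ players and $K>M$ arms. In round $t$, player $i$ selects an arm $k_i(t)\in[K]=\{1,\dots,K\}$. If another player selects the same arm, she learns that she has collided and collects nothing. Otherwise she collects and observes $X_{i,k_i(t)}(t)\in\{0,1\}$. The arrays $X(t)=(X_{ik}(t))_{i,k}$ are i.i.d.\ over time. Their law $\theta$, with means $\mu_{ik}(\theta)$, is an unknown element of a known model $\Theta$. Each player decides from her own past observations and from internal randomness. The horizon is unknown.

Let $\cA$ be the set of \emph{assignments}, that is, of injective maps $a:[M]\to[K]$. We write $\theta^a$ for the law of $(X_{i,a_i})_{i\le M}$ and $\mu^a(\theta)$ for its mean vector. The gap $\Delta_a(\theta)$ is the difference between the best expected total reward and that of $a$, and $\cA^*(\theta)=\{a:\Delta_a(\theta)=0\}$. We assume that every $\theta^a$ has full support in $\{0,1\}^M$. We also exclude accidental ties: for $\theta,\lambda\in\Theta$, the sets $\cA^*(\theta)$ and $\cA^*(\lambda)$ are equal or disjoint. The three basic models are the following.
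\begin{itemize}
\item $\Thom$: $X_{ik}=X_k$, and the arms are independent with distinct means.
\item $\Thet$: all the $X_{ik}$ are independent, and the best assignment is unique.
\item $\Tcor$: $X_{ik}=X_k$, and $(X_k)_{k\le K}$ has any full-support law with distinct means.
\end{itemize}

The regret $R_\theta(T)$ is the expected loss of total reward over $T$ rounds, compared with an optimal assignment. A policy is \emph{uniformly good} if $R_\theta(T)=o(T^\alpha)$ for all $\alpha>0$ and $\theta\in\Theta$. We measure communication by the number $Z(T)$ of rounds up to $T$ in which a collision occurs.

\medskip
Two regret constants govern the problem. For $x\in[0,1]^M$ and a law $Q$ on $\{0,1\}^M$, let
\[
I(x,Q)=\min\{\KL(P,Q): P\text{ has mean vector }x\}
\]
be Cram\'er's rate function. Define the \emph{centralized} and \emph{silent} divergences
\[
D_a^{\rm cen}(\theta,\lambda)=\KL(\theta^a,\lambda^a),\qquad D_a^{\rm sil}(\theta,\lambda)=I(\mu^a(\theta),\lambda^a).
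\]
Let $\Lambda(\theta)=\{\lambda\in\Theta:\cA^*(\lambda)\ne\cA^*(\theta)\}$. For either divergence $D$, let $\Lambda_0(\theta)$ be the set of $\lambda\in\Lambda(\theta)$ such that $D_a(\theta,\lambda)=0$ for all $a\in\cA^*(\theta)$, and set
\begin{equation}\label{eq:GL}
C(\theta)=\inf\Big\{\sum_a c_a\Delta_a(\theta):\ c\in[0,\infty)^{\cA},\ \sum_a c_aD_a(\theta,\lambda)\ge1\ \ \forall\lambda\in\Lambda_0(\theta)\Big\}.
\end{equation}
This defines $\Cc(\theta)\le\Cs(\theta)$. Both are finite by Pinsker's inequality. They are equal in every model whose laws $\theta^a$ are all products, such as $\Thom$ and $\Thet$.

We call $\Theta$ \emph{regular} if neither value changes when $\Lambda_0(\theta)$ is replaced by $\Lambda(\theta)$, and if $\Cs(\theta)$, which depends on $\theta$ only through its means, is a continuous function of them. The three basic models are regular (Lemma~\ref{lem:regular}).

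By Graves and Lai \cite{graves,combes}, every uniformly good policy, centralized or not, satisfies $\liminf R_\theta(T)/\log T\ge\Cc(\theta)$. We say that a policy is \emph{optimal at $\theta$} if it is uniformly good and $\limsup R_\theta(T)/\log T\le \Cc(\theta)$. It is \emph{optimal} if this holds at every $\theta\in\Theta$. On $\Thom$, with $\mu_1>\dots>\mu_K$, the constant is that of \cite{anantharam}:
\[
C(\mu)=\sum_{k>M}\frac{\mu_M-\mu_k}{\kl(\mu_k,\mu_M)},
\]
where $\kl$ is the Bernoulli divergence. SIC-MMAB \cite{sic} introduced communication through deliberate collisions. DPE \cite{dpe,wang} is optimal on $\Thom$ and satisfies $\EE_\theta[Z(\infty)]<\infty$. For heterogeneous and possibly correlated rewards, BEACON \cite{beacon} matches the worst-case order of the centralized regret, with a communication cost of order $\log T$. See \cite{survey} for a survey.

\medskip
In this paper we determine how far the two guarantees of DPE extend. Say that a nondecreasing budget $g\ge1$ \emph{suffices} if some optimal policy has $\EE_\theta[Z(T)]=O(g(T))$ for all $\theta$. We obtain the following, with no restriction on the policies.
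\begin{center}
\begin{tabular}{lll}
\toprule
Model & The budget $g$ suffices & Reference\\
\midrule
$\Thom$ & always & \cite{dpe}\\
$\Thet$ & if and only if $g(T)\to\infty$ & Theorems \ref{th:upper}, \ref{th:het}\\
$\Tcor$ & if and only if $g(T)/\log\log T\to\infty$ & Theorems \ref{th:upper}, \ref{th:cor}\\
any regular model & if $g(T)/\log\log T\to\infty$ & Theorem \ref{th:upper}\\
\bottomrule
\end{tabular}
\end{center}

Below the threshold $\log\log T$, the relevant constant is $\Cs$. In every regular model it is attained with any unbounded budget, and approached with finite expected communication. With $o(\log\log T)$ collisions, it cannot be beaten by a \emph{parsimonious} policy, meaning one in which a single player per round acts on her private rewards (Theorem~\ref{th:silent}). DPE and our algorithm are parsimonious. On $\Tcor$ we have $\Cs=C(\mu)$, whereas $\Cc$ is generically smaller, by a factor that can be arbitrarily large (Lemma~\ref{lem:gap}).

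All our results are asymptotic, and our algorithm is not computationally efficient. We do not know whether Theorem~\ref{th:silent} holds without parsimony.

\section{Plan-and-Veto}

We present PV (Plan-and-Veto). In DPE, the leader can verify alone that the current assignment is optimal. In a general model no single player can. The players of PV therefore agree on an exploration plan, and on a box in which their empirical means should stay. Each of them watches her own side of the box, and collides only when she leaves it.

The box must be hard to stay in under every alternative $\lambda$, and the exponent of this event is $I$. This local test is due to Han \cite{han}, who introduced it for distributed hypothesis testing. The pattern of estimating, solving \eqref{eq:GL} and then testing comes from centralized structured bandits \cite{lattimore,combes}. A local test cannot verify how the rewards of different players vary together. For that purpose PV has a second mode, in which the players exchange raw samples encoded in the timing of their collisions.

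\subsection{Initialization phase}

PV requires each player to know $M$ and her own index. In models that are invariant under relabelling of the players, such as the three basic ones, this can be obtained from the initialization phase of DPE \cite{dpe,wang}. That phase ignores the rewards, has finite expected duration, and ends simultaneously for all players, who then know $M$ and hold distinct ranks in $[M]$. It adds a constant to the regret and to $\EE[Z(\infty)]$, and we omit it.

\subsection{Exploration-exploitation phase}

For a law $P$ on $\{0,1\}^M$, let $\phi(P)$ be its mean vector in the \emph{silent mode}, and let $\phi(P)=P$ in the \emph{pooled mode}. Set $J(x,Q)=\min\{\KL(P,Q):\phi(P)=x\}$. Then $J(\phi(\theta^a),\lambda^a)$ equals $D_a^{\rm sil}(\theta,\lambda)$ in the silent mode and $D_a^{\rm cen}(\theta,\lambda)$ in the pooled mode.

To \emph{sample} $a$ is to play it for one round and record the rewards. All other rewards are ignored. We write $\hat\phi_a(s)$ for $\phi$ of the empirical law of the first $s$ samples of $a$.

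Fix a nondecreasing function $h$ such that $1\le h(n)\le1+\log n$ and $h(n)\to\infty$. The algorithm runs in stages, indexed by their \emph{levels}
\[
n_1=1,\qquad n_{j+1}=n_j+\lceil n_j/h(n_j)\rceil .
\]
Thus $n_{j+1}\le2n_j$ and $n_{j+1}/n_j\to1$, and there are at most $1+2h(n)\log n$ levels up to $n$.

\medskip\noindent{\bf Plans.} A plan consists of a candidate $\hat a\in\cA$, boxes $(B_a)_{a\in\cA}$, rates $(c_a)_{a\in\cA}$ and quotas $(m_a)_{a\in\cA}$. It is known to all players. The candidate stays fixed until the plan is discarded.

\medskip\noindent{\bf Meetings.} In a meeting at level $n$, all players learn $x^a=\hat\phi_a(\lceil\sqrt n\,\rceil)$ for every $a$, and compute the corresponding empirical gaps $\hat\Delta_a$. If no plan is in force, they \emph{open} one: $\hat a$ is an empirically best assignment, $m=0$, and $B_a$ is the whole range of $\phi$.

Let $B'_a$ be the set of $y$ in the range of $\phi$ with $\|y-x^a\|_\infty\le2n^{-1/8}$. The players replace $B_a$ by $B_a\cap B'_a$. They replace $c$ by a minimizer of $\sum_ac_a\hat\Delta_a$ over $c\in[0,h(n)]^{\cA}$, subject to
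\begin{equation}\label{eq:plan}
\sum_a c_a\min_{y\in B'_a}J(y,\lambda^a)\ge1\qquad\text{for all }\lambda\in\Theta\text{ with }\hat a\notin\cA^*(\lambda).
\end{equation}
Ties are broken by a fixed rule. A meeting is held whenever no plan is in force. The three variants of PV differ in their mode and in their additional meetings.
\begin{itemize}
\item[(a)] Silent mode, with a parameter $\varepsilon>0$. A meeting is held unless the current rates are \emph{certified}. Rates computed in a meeting are certified if $\sum_ac_a\Delta_a(\lambda)\le\Cs(\lambda)+\varepsilon$ for every $\lambda\in\Theta$ such that $\phi(\lambda^a)\in B'_a$ for all $a$.
\item[(b)] Silent mode. A meeting is held at each level in a fixed infinite set $\mathcal L$ of levels.
\item[(c)] Pooled mode. A meeting is held at every level.
\end{itemize}
The stages are described in Algorithm~\ref{alg}. A stage that reaches its exploitation step is called \emph{validated}.

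\begin{algorithm}[htb]
\caption{The PV algorithm: stage of level $n$}\label{alg}
1. Sample each $a$ until it has at least $\lceil\sqrt n\,\rceil$ samples.\\
2. Hold a meeting if one is due. If \eqref{eq:plan} has no solution, discard the plan and end the stage.\\
3. Set $m\gets m+(n-n^-)c$, where $n^-$ is the previous level, or $n^-=0$ if the plan has just been opened.\\
4. Sample each $a$ until it has at least $s_a=\lceil\sqrt n+(1+n^{-1/2})m_a\rceil$ samples.\\
5. Test whether $\hat\phi_a(s_a)\in B_a$ for all $a$. If not, discard the plan and end the stage.\\
6. Exploit: play $\hat a$ for $\lceil e^n\rceil$ rounds.
\end{algorithm}

\subsection{Communication phases}

Let $\ell$ be the level of the last validated stage, and call its candidate $b$ the \emph{base}. Before the first validation, $\ell=1$ and $b$ is a fixed assignment. A \emph{frame} consists of one round for each ordered pair $(i,j)$ of distinct players, and in these rounds everyone plays $b$ by default. To \emph{signal}, player $i$ selects $b_j$ in round $(i,j)$, for every $j\ne i$. At the end of the frame, everyone knows who has signalled.

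A signal causes $M-1$ rounds with a collision. A frame without signals causes no regret if the base is optimal. An integer in $\{0,\dots,L-1\}$ is sent in $L$ frames with a single signal, whose position is the message. This is pulse-position modulation, the classical way to use a channel with a free input \cite{verdu}.

In the silent mode, each player sends in a meeting her number of successes in the first $\lceil\sqrt n\,\rceil$ samples of each $a$. This takes $M|\cA|$ signals. Each $B_a$ is a product of intervals, so the test takes one frame: a player signals, or \emph{vetoes}, if and only if one of her own empirical means is outside its interval.

In the pooled mode, the players send all the samples used by the meeting and by the test. These $O(nh(n))$ bits are cut into words of $\ell$ bits, and each word is sent with one signal in $2^\ell$ frames.

\section{Regret Analysis}

\begin{theorem}\label{th:upper}
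Let $\Theta$ be regular. The parameters of the three variants of PV can be chosen so that the following holds for all $\theta\in\Theta$.
\begin{itemize}
\item[(a)] Given $\varepsilon>0$,
\[\limsup_{T\to\infty}\frac{R_\theta(T)}{\log T}\le\Cs(\theta)+\varepsilon\quad\text{and}\quad\EE_\theta[Z(\infty)]<\infty.\]
\item[(b)] Given $g$ with $g(T)\to\infty$,
\[\limsup_{T\to\infty}\frac{R_\theta(T)}{\log T}\le\Cs(\theta)\quad\text{and}\quad\EE_\theta[Z(T)]=o(g(T)).\]
\item[(c)] Given $g$ with $g(T)/\log\log T\to\infty$,
\[\limsup_{T\to\infty}\frac{R_\theta(T)}{\log T}\le\Cc(\theta)\quad\text{and}\quad\EE_\theta[Z(T)]=o(g(T)).\]
\end{itemize}
\end{theorem}

We show that a wrong candidate is validated very rarely, and that a plan opened late enough is never discarded. In this section $\theta$ is fixed, and $D$ and $C$ are those of the mode in use. Constants, including those in polynomials $\poly(\cdot)$, may depend on $\theta$, $\Theta$ and the parameters of PV. The samples of each $a$ are i.i.d.\ with law $\theta^a$, and independent across $a$.

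\subsection{Preliminaries}

The first lemma shows that feasible rates tolerate small estimation errors.

\begin{lemma}\label{lem:stable}
Suppose that $\sum_ac_aD_a(\theta,\lambda)\ge1$ for all $\lambda\in\Lambda(\theta)$, and let $\eta>0$. If every $y^a$ is close enough to $\phi(\theta^a)$, then $(1+\eta)\sum_ac_aJ(y^a,\lambda^a)\ge1$ for all $\lambda\in\Lambda(\theta)$.
\end{lemma}

\begin{proof}
Otherwise there are $y_j^a\to\phi(\theta^a)$ and $\lambda_j\in\Lambda(\theta)$ violating the conclusion. Along a subsequence, $\lambda_j^a\to Q^a$ for every $a$. The function $J$ is jointly lower semicontinuous, because $\KL$ is and the simplex is compact. Hence, omitting the terms with $c_a=0$,
\[
\sum_ac_aJ(\phi(\theta^a),Q^a)\le1/(1+\eta).
\]
For fixed $x$, the function $J(x,\cdot)$ is an infimum of continuous $[0,\infty]$-valued functions, so it is upper semicontinuous. Therefore $\sum_ac_aD_a(\theta,\lambda_j)<1$ for large $j$, a contradiction.
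\end{proof}

Call an integer $n$ \emph{accurate} if $\|\hat\phi_a(s)-\phi(\theta^a)\|_\infty\le n^{-1/8}$ for all $a$ and all $s\ge\sqrt n$. Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:accurate}
\PP[n\text{ is not accurate}]\le\poly(n)\,e^{-2n^{1/4}}.
\end{equation}
We also use the method of types \cite{csiszar}. There are at most $(s+1)^{2^M}$ empirical laws of $s$ samples of $a$, and each such law $P$ has probability at most $e^{-s\KL(P,\theta^a)}$.

\subsection{Proof of Theorem \ref{th:upper}}

\begin{lemma}\label{lem:meeting}
There are a deterministic $n_0$ and a deterministic sequence $\eta_n\to0$ such that, in every meeting at an accurate level $n\ge n_0$:
\begin{itemize}
\item[(i)] every empirically best assignment is optimal;
\item[(ii)] the program \eqref{eq:plan} has a solution if and only if $\hat a\in\cA^*(\theta)$;
\item[(iii)] in that case $\sum_ac_a\Delta_a(\theta)\le C(\theta)+\eta_n$, and in variant (a) the rates are certified.
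\end{itemize}
\end{lemma}

\begin{proof}
Call $\lambda$ compatible if $\phi(\lambda^a)\in B'_a$ for all $a$. Then $\theta$ is compatible, and $|\hat\Delta_a-\Delta_a(\lambda)|=O(n^{-1/8})$ for every compatible $\lambda$. This gives (i). If $\hat a\notin\cA^*(\theta)$, the constraint \eqref{eq:plan} for $\lambda=\theta$ reads $0\ge1$.

If $\hat a\in\cA^*(\theta)$, the constraints range over $\Lambda(\theta)$. Fix $\eta>0$. The box $B'_a$ lies within $3n^{-1/8}$ of $\phi(\theta^a)$, and $h(n)\to\infty$. By regularity and Lemma~\ref{lem:stable}, there is a fixed $c^\eta$ with $\sum_ac^\eta_a\Delta_a(\theta)\le C(\theta)+\eta$ that is feasible as soon as $n$ exceeds a deterministic threshold. The minimizer $c$ then satisfies, for every compatible $\lambda$,
\[
\sum_ac_a\Delta_a(\lambda)\le C(\theta)+\eta+O(h(n)n^{-1/8}).
\]
Since $\eta$ is arbitrary, this proves the bound in (iii). Certification follows from the continuity of $\Cs$.
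\end{proof}

\begin{lemma}\label{lem:wrong}
Let $\mathcal E_n$ be the event that the stage of level $n$ is validated with $\hat a\notin\cA^*(\theta)$. Then $\PP[\mathcal E_n]\le\exp\big(-n-\sqrt n+O(\log^3(2n))\big)$.
\end{lemma}

\begin{proof}
The plan tested at level $n$ is determined by the statistics $x^a$ of the meetings held so far and by the outcomes of the earlier tests. There are $O(\log^2(2n))$ levels up to $n$, so the plan has at most $\exp(O(\log^3(2n)))$ possible values.

Fix one such value with $\hat a\notin\cA^*(\theta)$. Its quota $m$ is a nonnegative combination of its successive rates, with total weight $n$. Each of these rates satisfies \eqref{eq:plan} for $\lambda=\theta$, with boxes that contain the $B_a$. Hence $\sum_as_aJ(y^a,\theta^a)\ge n+\sqrt n$ whenever $y^a\in B_a$ for all $a$. Since $s_a\le\poly(n)$, the method of types shows that this fixed test is passed with probability at most $\poly(n)e^{-n-\sqrt n}$. A union bound concludes.
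\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\sigma$ be the smallest integer, at least $n_0$, from which all integers are accurate. By \eqref{eq:accurate}, all moments of $\sigma$ are finite.

A plan opened at a level $n\ge\sigma$ is never discarded. Indeed, its programs are all feasible by Lemma~\ref{lem:meeting}. Moreover, if one of its meetings has level $n'$, then $\|\hat\phi_a(s)-\hat\phi_a(\lceil\sqrt{n'}\,\rceil)\|_\infty\le2(n')^{-1/8}$ for all $s\ge\sqrt{n'}$, so all its tests are passed. Consequently, at most one stage of level $\ge\sigma$ is not validated, and there is a \emph{final plan} that stays in force forever.

Let $\bar n$ be the level in progress in round $T$. A validated stage of level at least $\log T$ lasts more than $T$ rounds. Therefore, almost surely,
\begin{equation}\label{eq:level}
\bar n\le4\max(\sigma,\log T)\qquad\text{and}\qquad\limsup_{T\to\infty}\bar n/\log T\le1 .
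\end{equation}

\smallskip\noindent\emph{Collisions.} In the silent mode, each meeting and each failed test uses $O(1)$ signals, and a passed test uses none. There are at most $\sigma$ stages that are not validated.

In variant (a), a meeting at a level $\ge\sigma$ either discards the plan or certifies its rates. There are thus at most two such meetings, and $Z(\infty)=O(\sigma)$.

In variant (b), \eqref{eq:level} gives $Z(T)=O(\sigma+|\mathcal L\cap[1,4\log T]|)$. The expectation is $o(g(T))$ if $\mathcal L$ is sparse enough.

In variant (c), the stages of level at most $4\sigma$ use $\poly(\sigma)$ signals. At a level $n>4\sigma$, one of the two previous stages was validated. So $\ell\ge n/4$, and the stage uses $O(h(n))$ signals. Hence
\[
\EE[Z(T)]=O\big(h(4\log T)^2\log\log T\big),
\]
which is $o(g(T))$ if $h$ grows slowly enough. In all three variants $\EE[Z(T)]=o(\log T)$, so the rounds with collisions cause regret $o(\log T)$.

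\smallskip\noindent\emph{Exploitation and frames.} Apart from collisions, these rounds cause regret only when the candidate or the base being played is suboptimal. Before the first validation there are $\poly(\sigma)$ such rounds. After a validation at level $\ell$, the next one occurs by level $4\max(\sigma,\ell+1)$. The expected regret of these rounds is thus at most a constant plus
\[
M\sum_\ell\EE\Big[\mathbf 1_{\mathcal E_\ell}\big(\lceil e^\ell\rceil+\poly(\sigma+\ell)2^\ell\big)\Big]
\le M\sum_\ell\Big(\lceil e^\ell\rceil\PP[\mathcal E_\ell]+\poly(\ell)2^\ell\,\PP[\mathcal E_\ell]^{0.9}\Big),
\]
by H\"older's inequality. This is finite by Lemma~\ref{lem:wrong}, since $e^{0.9}>2$.

\smallskip\noindent\emph{Sampling.} Let $S(T)$ be the sum of the gaps over the sampling rounds up to $T$. Let $C'=\Cs(\theta)+\varepsilon$ in variant (a), and $C'=C(\theta)$ otherwise. We claim that the cost $\sum_ac_a\Delta_a(\theta)$ of the current rates has $\limsup$ at most $C'$, almost surely.

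In variants (b) and (c) this is Lemma~\ref{lem:meeting}(iii). In variant (a), the final plan ends up with certified rates, which then stay fixed. It passes all its tests, so $\phi(\theta^a)\in B_a$ by the law of large numbers. The certificate therefore applies to $\lambda=\theta$, and the claim follows.

Since $m_a\le nh(n)$ at level $n$, the number of samples of $a$ taken by round $T$ is at most $m_a+o(\bar n)$, where $m$ is the quota at level $\bar n$. With \eqref{eq:level}, this gives $\limsup S(T)/\log T\le C'$ almost surely.

Finally, every rate vector ever used has cost $O(\sigma)$. This follows from the cap $h$ below level $\sigma$, and from Lemma~\ref{lem:meeting} above it. So $S(T)/\log T=O(\sigma^2)$, which is integrable. The reverse Fatou lemma yields $\limsup\EE[S(T)]/\log T\le C'$.
\end{proof}

\section{Lower Bounds}

In this section the players know $M$ and their indices, and they may share their internal randomness $U$. Let $W_t$ be the set of players who collide in round $t$, and call $W^t=(W_1,\dots,W_t)$ the \emph{record}.

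A policy is \emph{parsimonious} if for each $t$ there is a player $\iota_t$, determined by $(U,W^{t-1})$, such that the arms of all the other players in round $t$ are determined by $(U,W^{t-1})$. In DPE, $\iota_t$ is the leader. In PV, it is player $i$ in round $(i,j)$ of a frame, and any player outside the frames.

\begin{theorem}\label{th:silent}
Consider any model, a uniformly good parsimonious policy, and $\theta\in\Theta$. If $\EE_\theta[Z(T)]=o(\log\log T)$, then
\[
\limsup_{T\to\infty}\frac{R_\theta(T)}{\log T}\ge\Cs(\theta).
\]
If $\EE_\theta[Z(\infty)]<\infty$, the same holds for the $\liminf$.
\end{theorem}

\begin{theorem}\label{th:het}
No optimal policy on $\Thet$ satisfies $\PP_\theta[Z(\infty)<\infty]=1$ for all $\theta$.
\end{theorem}

\begin{theorem}\label{th:cor}
Let $\theta\in\Tcor$ have means $\mu_1>\dots>\mu_K$. Suppose that $X_1$ and $X_K$ are dependent, and that $(X_1,X_K),X_2,\dots,X_{K-1}$ are mutually independent. Every policy on $\Tcor$ that is optimal at $\theta$ satisfies
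\[
\lim_{T\to\infty}\frac{\EE_\theta[Z(T)]}{\log\log T}=\infty .
\]
\end{theorem}

Theorems~\ref{th:upper} and~\ref{th:silent} give a dichotomy for parsimonious policies in regular models. If $\Cs=\Cc$, every unbounded budget suffices. Otherwise, no budget $o(\log\log T)$ does.

The law of the actions of DPE depends only on the means, since its leader observes one arm per round and its followers ignore their rewards. So DPE attains $\Cs=C(\mu)$ on $\Tcor$. By Theorem~\ref{th:silent}, it loses nothing by discarding the followers' samples, compared with any parsimonious policy using $o(\log\log T)$ collisions.

\subsection{Preliminaries}

Let $Y_i(t)$ be the reward observed by player $i$ in round $t$. If she collides, let it be an independent fair coin, which she ignores. For a joint choice $\bk\in[K]^M$, let $\theta^{\bk}$ be the resulting law of $(Y_i)_{i\le M}$, and $\mu^{\bk}(\theta)$ its mean vector. These laws have full support.

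Fix an assignment $\bar\bk$ that agrees with $\bk$ on the players who do not collide. By data processing, either divergence at $\bk$ is at most the same divergence at $\bar\bk$. Let $N_a(T)$ count the rounds $t\le T$ with $\bar\bk(t)=a$, and let $N^*(T)=\sum_{a\in\cA^*(\theta)}N_a(T)$. Then $R_\theta(T)\ge\sum_a\Delta_a(\theta)\EE_\theta[N_a(T)]$. For a uniformly good policy and $\lambda\in\Lambda(\theta)$, it follows that
\begin{equation}\label{eq:good}
\EE_\theta[N^*(T)]/T\to1\qquad\text{and}\qquad\EE_\lambda[N^*(T)]\le T^{o(1)}.
\end{equation}

The coordinates $a\in\cA^*(\theta)$ play no role in \eqref{eq:GL}, and we drop them in this section. The next lemma is a form of the classical change-of-measure argument \cite{graves}.

\begin{lemma}\label{lem:track}
If a policy is optimal at $\theta$, the distance from $(N_a(T)/\log T)_{a\notin\cA^*(\theta)}$ to the set of minimizers of the centralized program tends to $0$ in $\PP_\theta$-probability.
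\end{lemma}

\begin{proof}
Let $\lambda\in\Lambda_0(\theta)$, and let $L_T$ be the log-likelihood ratio of $\theta$ against $\lambda$ after $T$ rounds. Its increments are bounded, and vanish when $\bar\bk(t)\in\cA^*(\theta)$. Its martingale part therefore has variance $O(\log T)$, and in probability
\begin{equation}\label{eq:llr}
L_T\le\sum_aN_a(T)\KL(\theta^a,\lambda^a)+o(\log T).
\end{equation}
For $\eta>0$, \eqref{eq:good} gives
\[
\PP_\theta[L_T\le(1-\eta)\log T,\ N^*(T)\ge T/2]\le T^{1-\eta}\,\PP_\lambda[N^*(T)\ge T/2]\to0,
\]
while $\PP_\theta[N^*(T)\ge T/2]\to1$. The vectors in the statement have bounded means, so they are tight. By the above, the support of any weak limit satisfies every constraint of \eqref{eq:GL}. By Fatou's lemma, its expected cost is at most $\Cc(\theta)$. It is therefore carried by the minimizers.
\end{proof}

\subsection{Proof of Theorem \ref{th:silent}}

For a fixed i.i.d.\ source, Han's exponent is known to be optimal at zero communication rate \cite{shalaby}, also with interaction \cite{katz} or sequential stopping \cite{salehkalaibar}. Here the players control the source, and we need the exponent at scale $\log T$ after $T$ observations. We keep the law of each player's observations, and couple them again round by round, in the spirit of Marton \cite{marton}. The result replaces the fundamental inequality of \cite{garivier}. Below, $H_\theta$ is the Shannon entropy under $\PP_\theta$.

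\begin{lemma}\label{lem:couple}
For $\theta,\lambda\in\Theta$ and $\eta>0$, there is $L<\infty$ such that for every parsimonious policy and every $T$,
\[
\kl\Big(\frac{\EE_\theta[N^*(T)]}T,\frac{\EE_\lambda[N^*(T)]}T\Big)\le(1+\eta)\sum_a\EE_\theta[N_a(T)]D^{\rm sil}_a(\theta,\lambda)+L\,H_\theta(W^T).
\]
\end{lemma}

\begin{proof}
There is $L'$ such that for all $\bk\in[K]^M$ and $q\in[0,1]^M$,
\begin{equation}\label{eq:taylor}
I(q,\lambda^{\bk})\le(1+\eta)I(\mu^{\bk}(\theta),\lambda^{\bk})+L'\|q-\mu^{\bk}(\theta)\|_2^2 .
\end{equation}
Indeed, $I(\cdot,\lambda^{\bk})$ is bounded on $[0,1]^M$. It is smooth in the interior, being the Legendre transform of a log-moment generating function with positive definite Hessian. So it lies below its tangent at $\mu^{\bk}(\theta)$ plus a quadratic term. If its value at that point is zero, its gradient is zero. Otherwise the linear term is absorbed by the inequality of arithmetic and geometric means.

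\smallskip\noindent\emph{Conditioning on the record.} Fix $u$ and $w$ with $\pi:=\PP_\theta[W^T=w\mid U=u]>0$. Let $\nu_i$ be the law of $Y_i=(Y_i(t))_{t\le T}$ under $\PP_\theta[\,\cdot\mid u,w]$. Given $(u,w)$, the following are functions of the first $t-1$ observations of player $i$:
\begin{itemize}
\item $x_i(t)$, the $\theta$-mean of her arm in round $t$, or $1/2$ if $i\in w_t$;
\item $q_i(t)$, the conditional probability under $\nu_i$ that $Y_i(t)=1$.
\end{itemize}
Let $p_i$ be the law on $\{0,1\}^T$ with successive conditional means $x_i(t)$. Since $W_t$ is determined before $Y(t)$ is drawn, induction on $t$ gives $\PP_\theta[W^T=w,\,Y_i=y\mid u]\le p_i(y)$. Thus $\KL(\nu_i,p_i)\le\log(1/\pi)$. By the chain rule and Pinsker's inequality,
\begin{equation}\label{eq:drift}
\EE_{\nu_i}\sum_{t\le T}(q_i(t)-x_i(t))^2\le\log(1/\pi).
\end{equation}

\smallskip\noindent\emph{The new coupling.} Run the policy with $U=u$, but draw $Y(t)$ from the law that attains $I(q(t),\lambda^{\bk(t)})$. Call the resulting law $\nu$. The conditional mean of $Y_i(t)$ is $q_i(t)$, which depends only on the past of $Y_i$. So $Y_i$ has law $\nu_i$ under $\nu$.

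We claim that the record is $w$, $\nu$-almost surely. Suppose that this holds up to round $t-1$. By parsimony, $\bk(t)$ is a function of $(u,w^{t-1})$ and of the past observations of player $\iota_t$ alone. These observations have the same law under $\nu$ and under $\PP_\theta[\,\cdot\mid u,w]$. Hence so does $\bk(t)$, and in particular $W_t=w_t$. This proves the claim. It also shows that $x(t)=\mu^{\bk(t)}(\theta)$, and that $\EE_\nu[N_a(T)]=\EE_\theta[N_a(T)\mid u,w]$ for all $a$.

By the chain rule, \eqref{eq:taylor} and \eqref{eq:drift},
\begin{align*}
\KL(\nu,\PP_\lambda[\,\cdot\mid u])&=\EE_\nu\sum_{t\le T}I(q(t),\lambda^{\bk(t)})\\
&\le(1+\eta)\sum_a\EE_\theta[N_a(T)\mid u,w]\,D_a^{\rm sil}(\theta,\lambda)+ML'\log(1/\pi).
\end{align*}
By data processing, the left side is at least
\[
\kl\big(\EE_\theta[N^*(T)\mid u,w]/T,\ \EE_\lambda[N^*(T)\mid u]/T\big).
\]
Average over $(u,w)$ under $\PP_\theta$. The lemma follows from the convexity of $\kl$ and from $H_\theta(W^T\mid U)\le H_\theta(W^T)$.
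\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:silent}]
Give the record $w$ the weight $\prod_{t:w_t\ne\emptyset}2^{-M}t^{-2}$. The weights sum to at most $\prod_t(1+t^{-2})<4$. Hence
\[
H_\theta(W^T)\le\log4+\sum_{t\le T}\PP_\theta[W_t\ne\emptyset]\log(2^Mt^2).
\]
If $\EE_\theta[Z(\infty)]<\infty$, this is $o(\log T)$.

Suppose only that $\EE_\theta[Z(T)]=o(\log\log T)$. Let $T_j=2^{2^j}$ and $z_j=\EE_\theta[Z(T_j)-Z(T_{j-1})]$. Then
\[
\frac{H_\theta(W^{T_j})}{\log T_j}=O\Big(2^{-j}+\sum_{1\le i\le j}2^{i-j}z_i\Big).
\]
The sum of the right side over $j\le j'$ is $O(1+\EE_\theta[Z(T_{j'})])=o(j')$. So $H_\theta(W^T)=o(\log T)$ along some sequence of horizons.

Consider any sequence of horizons along which $H_\theta(W^T)=o(\log T)$ and $R_\theta(T)/\log T$ has a finite limit. Passing to a subsequence, $\EE_\theta[N_a(T)]/\log T\to c_a$ for all $a\notin\cA^*(\theta)$. Let $\lambda\in\Lambda_0(\theta)$, for the silent divergence. By \eqref{eq:good}, the left side in Lemma~\ref{lem:couple} is at least $(1-o(1))\log T$. Letting $T\to\infty$ and then $\eta\to0$ gives $\sum_ac_aD_a^{\rm sil}(\theta,\lambda)\ge1$. So $c$ is feasible, and the limit of $R_\theta(T)/\log T$ is at least $\Cs(\theta)$. Both statements follow.
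\end{proof}

\subsection{Proof of Theorem \ref{th:het}}

Finitely many collisions carry one of countably many messages. We exhibit uncountably many instances that give player 1 the same rewards, but require different exploration rates from her.

For $0<s<1/8$, let $\theta_s$ have means $\mu_{22}=1/2+s$, $\mu_{12}=\mu_{21}=1/2$, and $\mu_{ii}=1/2$ for $i\ne2$. All other means are $1/4$. The identity is the optimal assignment. The swap of players 1 and 2 has gap $s$, and every other assignment has gap at least $1/4$. For a vector $c$, let $x_{ik}=\sum_{a:a_i=k}c_a$.

\begin{lemma}\label{lem:rate}
For small $s$, all minimizers of \eqref{eq:GL} at $\theta_s$ have the same value $x(s)$ of $x_{12}$. The function $x(s)$ takes uncountably many values.
\end{lemma}

\begin{proof}
Minimizers exist, since the feasible set is closed and the gaps are positive. The constraints from the alternatives in which the swap beats the identity are equivalent to
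\[
G:=\min_{0\le v\le s}\big\{x_{12}\,\kl(\tfrac12,\tfrac12+v)+x_{21}\,\kl(\tfrac12,\tfrac12+s-v)\big\}\ge1 .
\]
They force $x_{12},x_{21}\ge1/\kl(\frac12,\frac12+s)$. So the optimal cost is at least $s/\kl(\frac12,\frac12+s)$, which tends to infinity as $s\to0$.

Every other alternative raises some mean by at least $1/(4M)$. By Pinsker's inequality, the constant vector $8M^2$ satisfies all those constraints, at a bounded cost. For small $s$, every minimizer therefore has $G=1$, since otherwise a small step towards this vector would stay feasible and reduce the cost.

Take two minimizers. Their midpoint is also a minimizer. Let $v$ attain $G$ at the midpoint. All three vectors have $G=1$, so $v$ attains $G$ at both endpoints. The derivative of $\kl(\frac12,\frac12+v)$ vanishes only at $v=0$. So $v$ is interior, and its first-order condition determines $x_{12}/x_{21}$. Together with $G=1$, this determines $x_{12}$.

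By Lemma~\ref{lem:regular}, if $s_j\to s>0$, then minimizers at $\theta_{s_j}$ are bounded and their limit points are minimizers at $\theta_s$. So $x(s)$ is continuous. It tends to infinity as $s\to0$, and hence its range contains an interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:het}]
Suppose that such a policy exists. Let $V(T)$ count the selections of arm 2 by player 1. It differs from $\sum_{a:a_1=2}N_a(T)$ by at most $Z(T)$. By Lemmas~\ref{lem:track} and~\ref{lem:rate}, $V(T)/\log T\to x(s)$ in probability under $\theta_s$.

For a finite set $w\subset\mathbb N$, let $V_w(T)$ be the same count when the policy of player 1 is run alone, and is told that it collides exactly in the rounds of $w$. This is a function of $U$ and of $(X_{1k}(t))_{k,t}$, so its law does not depend on $s$.

For each $s$, there is a finite $w$ that is the set of collision times of player 1 with some probability $p(s)>0$. On this event, $V=V_w$. Hence, for all $\eta>0$,
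\[
\liminf_{T\to\infty}\PP\big[|V_w(T)/\log T-x(s)|\le\eta\big]\ge p(s).
\]
Since $x(s)$ takes uncountably many values, for some integer $j$ there are $j$ parameters $s$ with distinct values $x(s)$, the same $w$, and $p(s)>1/j$. For small $\eta$ the corresponding events are disjoint. For large $T$ their probabilities sum to more than one, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:cor}}

The coupling of Lemma~\ref{lem:couple} fails for general policies. If several players act on their private rewards in the same round, the absence of a collision tells them something about the correlation. We control this effect by analytic continuation in the covariance.

Let $P_\rho$ be the law on $\{0,1\}^2$ with means $(\mu_1,\mu_K)$ and covariance $\rho$. The law of $(X_1,X_K)$ is $P=P_{\rho_0}$, with $\rho_0\ne0$. Let $Q_*$ minimize $\KL(P,Q)$ over the laws $Q$ with first mean $\mu_1$ and second mean at least $\mu_M$. Set $d_K=\KL(P,Q_*)$, and $d_k=\kl(\mu_k,\mu_M)$ for $M<k<K$.

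Call an assignment \emph{lean} if it uses all the arms $1,\dots,M-1$. For a vector $c$, let $x_k$ be the sum of $c_a$ over the assignments that use arm $k$.

\begin{lemma}\label{lem:program}
Every minimizer of the centralized program at $\theta$ is supported on lean assignments, and has $x_k=1/d_k$ for all $k>M$. Moreover, $\rho\mapsto\KL(P_\rho,Q_*)$ has a nonzero derivative at $\rho_0$.
\end{lemma}

\begin{proof}
The cost of $c$ is
\begin{equation}\label{eq:cost}
\sum_{k>M}(\mu_M-\mu_k)x_k+\sum_{j<M}(\mu_j-\mu_M)\sum_{a\text{ not using }j}c_a .
\end{equation}
Feasibility implies $x_kd_k\ge1$. For $k<K$, this is seen by raising the mean of arm $k$ just above $\mu_M$. For $k=K$, replace $P$ by a law close to $Q_*$, with first mean $\mu_1$ and second mean just above $\mu_M$.

Conversely, for each $k>M$, put weight $1/d_k$ on one assignment with arms $1,\dots,M-1,k$. Any $\lambda\in\Lambda_0(\theta)$ preserves the law of the first $M$ arms, and gives some arm $k>M$ a mean above $\mu_M$. By data processing, this vector is feasible. The first statement follows from \eqref{eq:cost}.

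Let $p_y$ and $q_y$ be the conditional means of $X_K$ given $X_1=y$, under $P$ and under $Q_*$. The Lagrange condition for $Q_*$ is $q_y-p_y=b\,q_y(1-q_y)$ for $y=0,1$, with a common $b>0$. In particular $q_0\ne q_1$, since $p_0\ne p_1$. The condition also gives
\[
r_y:=\frac{p_y(1-q_y)}{q_y(1-p_y)}=1-\frac b{1+bq_y}.
\]
The derivative in the statement equals $\log r_1-\log r_0\ne0$.
\end{proof}

We next write a weighted indicator of the absence of collisions as an average of products of individual terms.

\begin{lemma}\label{lem:kernel}
Let $0<z<1$ and $N=\binom KM$. There are random complex numbers $\omega_1,\dots,\omega_K$ of modulus one such that
\[
\kappa(\bk):=\EE\Big[\prod_{i\le M}\omega_{k_i}\Big/\prod_{j\le M}\omega_j\Big]\in[0,1]
\]
is $0$ if $\bk$ has a collision, is $1$ on optimal assignments, is at least $1-z$ on lean assignments, and is at least $z/(2N)$ on all assignments.
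\end{lemma}

\begin{proof}
With probability $1-z$, take $\omega_1,\dots,\omega_M$ independent and uniform, and set $\omega_k=\omega_M$ for $k>M$. The expectation is then the indicator that $\bk$ is a lean assignment.

With probability $z$, draw $\omega$ from the following density with respect to the uniform law:
\[
1+\frac1N\sum_{S}\operatorname{Re}\Big(\prod_{j\le M}\omega_j\Big/\prod_{j\in S}\omega_j\Big),
\]
where $S$ ranges over the $M$-subsets of $[K]$ other than $[M]$. By orthogonality of monomials, the expectation is then $1$ on optimal assignments, $1/(2N)$ on the other assignments, and $0$ if there is a collision. The conjugate monomials do not contribute, because they contain a positive power of some $\omega_k$ with $k>M$, which cannot be cancelled.
\end{proof}

Fix a \emph{window} $(T',T]$. Let $\PP_\rho$ be the law of the system when the pair $(X_1,X_K)$ has law $P$ up to round $T'$ and law $P_\rho$ afterwards. Let $G$ be an event determined by $U$ and the first $T'$ rounds. For $v\in\mathbb Z_{\ge0}^M$, let $E_v$ be the event that $G$ holds, that the window has no collision, and that each player $i$ selects arm $K$ exactly $v_i$ times in the window. Define the polynomial
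\[
f(\rho)=\EE_\rho\Big[\mathbf 1_{E_v}\prod_{T'<t\le T}\kappa(\bk(t))\Big].
\]

\begin{lemma}\label{lem:analytic}
There is a complex disc $\mathcal D$ centered at $\rho_0$, depending only on $\theta$, on which $|f|\le1$.
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1)$ such that $P_{\rho_0/\gamma^2}$ is a probability law. This is possible because $P$ has full support. Let $(X'_1(t),X'_K(t))$ be i.i.d.\ with this law. Set $\zeta=\gamma\rho/\rho_0$ and
\[
\xi_1(t)=\gamma(X'_1(t)-\mu_1),\quad\xi_K(t)=\zeta(X'_K(t)-\mu_K),\quad\xi_k(t)=0\ \text{ for }1<k<K .
\]

Condition on $U$ and the first $T'$ rounds, and take $\rho$ real and close to $\rho_0$. Consider a virtual system in which no collision is reported during the window. In this system, given $X'$, a player who selects arm $k$ observes an independent Bernoulli variable with mean $\mu_k+\xi_k(t)$.

Since $\EE[\xi_1(t)\xi_K(t)]=\rho$, the virtual and real systems have the same law until the first collision. In both, $\prod_t\kappa(\bk(t))$ vanishes if there is a collision. So $f(\rho)$ can be computed in the virtual system, without the no-collision condition in $E_v$. Use an independent copy of $\omega$ in each round. Then $f(\rho)$ is an average, with weights that do not depend on $\rho$, of terms
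\[
\EE\prod_{i\le M}F_i(Y_i),\qquad|F_i|\le1,
\]
where $Y_i$ is the string of virtual observations of player $i$ in the window.

Given $X'$, the strings $Y_i$ are independent. So each term equals $\EE\prod_i\Phi_i$, where $\Phi_i=\EE[F_i(Y_i)\mid X']$ is a polynomial in $\zeta$. Both sides being polynomials, this representation of $f$ extends to complex $\rho$. By H\"older's inequality, it remains to show that $\EE|\Phi_i|^{2M}\le1$ for all $\zeta$ in a fixed complex neighborhood of $\gamma$.

We use induction on the length of the window, the case of length zero being $|F_i|\le1$. Let $k$ be the arm that the player selects in the first round $t$ of the window. Let $\Phi^{(y)}$ be the analogous polynomial for the remaining rounds, given that she first observes $y$. It depends only on the later values of $X'$. Writing $\Phi^{(y)}=A+(y-\mu_k)B$, we have $\Phi_i=A+\xi_k(t)B$. Apply Lemma~\ref{lem:twopoint} conditionally on $(A,B)$, or Jensen's inequality if $\xi_k(t)=0$. We obtain
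\[
\EE|\Phi_i|^{2M}\le(1-\mu_k)\EE|\Phi^{(0)}|^{2M}+\mu_k\EE|\Phi^{(1)}|^{2M}\le1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cor}]
By Lemma~\ref{lem:program}, there is a compact real interval $\mathcal I\subset\mathcal D$ of positive length on which $P_\rho$ has full support and $\KL(P_\rho,Q_*)<d_K$. The two-constants theorem \cite[Theorem 4.3.7]{ransford} gives $\alpha>0$, the harmonic measure of $\mathcal I$ in $\mathcal D\setminus\mathcal I$ seen from $\rho_0$, such that every polynomial $f$ bounded by $1$ on $\mathcal D$ satisfies
\begin{equation}\label{eq:two}
|f(\rho_0)|\le\big(\max_{\mathcal I}|f|\big)^\alpha .
\end{equation}

\smallskip\noindent\emph{Windows without collisions.} Suppose that $\EE_\theta[Z(T)]\le c_0\log\log T$ for infinitely many $T$. Choose $\beta\in(0,1)$ with $c_0\log(1/\beta)<1/2$, and let $T_j=\lfloor\exp(\beta^{-j})\rfloor$. Infinitely many windows $(T_{j-1},T_j]$ are free of collisions with probability at least $1/2$. Otherwise we would have
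\[
\EE_\theta[Z(T)]\ge\Big(\frac12-o(1)\Big)\frac{\log\log T}{\log(1/\beta)} .
\]
From now on $(T',T]$ runs through these windows, and $n=\log T$. Thus $\log T'=(\beta+o(1))n$.

\smallskip\noindent\emph{The alternative.} Choose $\eta>0$ and a full-support law $Q$ close to $Q_*$, with first mean $\mu_1$ and second mean in $(\mu_M,\mu_{M-1})$, such that
\begin{equation}\label{eq:slack}
\beta\,\KL(P,Q)+(1-\beta)\max_{\rho\in\mathcal I}\KL(P_\rho,Q)\le(1-4\eta)d_K .
\end{equation}
Let $\lambda\in\Lambda_0(\theta)$ be obtained from $\theta$ by replacing $P$ by $Q$. Arm $K$ belongs to every optimal assignment of $\lambda$. Let $G$ be the event
\[
L_{T'}\le\big(\beta\,\KL(P,Q)/d_K+\eta\big)n .
\]
By \eqref{eq:llr} and Lemmas~\ref{lem:track} and~\ref{lem:program}, $\PP_\theta[G]\to1$.

\smallskip\noindent\emph{Changing the covariance.} Let $c_1=1+\sum_{k>M}1/d_k$. By the same two lemmas, the following all hold with $\PP_\theta$-probability at least $1/3$:
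\begin{itemize}
\item $G$ occurs and the window has no collision;
\item arm $K$ is selected $(1-\beta+o(1))n/d_K$ times in the window;
\item the window has at most $c_1n$ suboptimal rounds, of which $o(n)$ are not lean.
\end{itemize}
These outcomes involve only $O(n^M)$ vectors $v$. By Lemma~\ref{lem:kernel}, for fixed $z$, one of these vectors satisfies
\[
|v|:=\sum_iv_i=(1-\beta+o(1))n/d_K\qquad\text{and}\qquad f(\rho_0)\ge(1-z)^{c_1n}e^{-o(n)} .
\]
By Lemma~\ref{lem:analytic} and \eqref{eq:two}, there is $\rho\in\mathcal I$ such that
\begin{equation}\label{eq:survive}
\PP_\rho[E_v]\ge f(\rho)\ge(1-z)^{c_1n/\alpha}e^{-o(n)} .
\end{equation}

\smallskip\noindent\emph{Changing the mean.} Let $L'$ be the contribution of the window to the log-likelihood ratio of $\PP_\rho$ against $\PP_\lambda$. Only the rounds in which arm $K$ is selected contribute. Their increments are bounded uniformly over $\rho\in\mathcal I$, and have conditional mean at most $\KL(P_\rho,Q)$. The Azuma--Hoeffding inequality for the first $|v|$ such rounds gives
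\[
\PP_\rho\big[E_v,\ L'>|v|\,\KL(P_\rho,Q)+\eta n\big]\le e^{-c_2n},
\]
where $c_2>0$ does not depend on $z$.

Fix $z$ so small that $(1-z)^{c_1/\alpha}\ge e^{-\min(c_2,\eta)/2}$. By \eqref{eq:survive}, for large $n$, the event
\[
E'=E_v\cap\{L'\le|v|\,\KL(P_\rho,Q)+\eta n\}
\]
has $\PP_\rho$-probability at least $e^{-\eta n}$. On $E'$, \eqref{eq:slack} gives $L_{T'}+L'\le(1-2\eta+o(1))n$. Hence $\PP_\lambda[E']\ge T^{-1+\eta-o(1)}$.

On $E'$, arm $K$ is unused in at least $T/2$ rounds. So $R_\lambda(T)\ge T^{\eta-o(1)}$ for infinitely many $T$, and the policy is not uniformly good. This is a contradiction.
\end{proof}

\appendix

\section{Properties of the three models}

\begin{lemma}\label{lem:regular}
The models $\Thom$, $\Thet$ and $\Tcor$ are regular, and $\Cs(\theta)=C(\mu)$ on $\Thom$ and $\Tcor$. In $\Thet$, if $\theta_j\to\theta$, then any limit of feasible vectors for \eqref{eq:GL} at $\theta_j$ is feasible at $\theta$.
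\end{lemma}

\begin{proof}
The two programs coincide on $\Thom$ and on $\Thet$, so the following three steps cover all cases.

\smallskip\noindent\emph{The silent program on $\Thom$ and $\Tcor$.} Let $\lambda$ have independent arms and the same means as $\theta$, except that one arm $k>M$ is raised just above $\mu_M$. Then $\lambda\in\Lambda_0(\theta)$. These alternatives force $x_k\ge1/\kl(\mu_k,\mu_M)$, so $\Cs(\theta)\ge C(\mu)$ by \eqref{eq:cost}.

Conversely, let $\delta>0$ be small. Put weight $1/(2\delta^2)$ on an optimal assignment. For each $k>M$, put weight $1/\kl(\mu_k,\mu_M-\delta)$ on an assignment with arms $1,\dots,M-1,k$. Under any $\lambda\in\Lambda(\theta)$, either some arm $j\le M$ has mean at most $\mu_M-\delta$, or some arm $k>M$ has mean at least $\mu_M-\delta$. By data processing, $I$ is at least the Bernoulli divergence of each coordinate. So this vector satisfies the constraints for all of $\Lambda(\theta)$. Its cost tends to $C(\mu)$ as $\delta\to0$, and $C(\mu)$ is continuous.

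\smallskip\noindent\emph{The centralized program on $\Thet$ and $\Tcor$.} Let $c$ be feasible for $\Lambda_0(\theta)$, and let $\eta>0$. Give weight $(1+\eta)c_a+\eta$ to each suboptimal $a$, and weight $j$ to each optimal $a$. It suffices to show that this vector is feasible for $\Lambda(\theta)$ when $j$ is large.

If not, a subsequence of violating instances converges to a law $\lambda$. This law satisfies $\lambda^a=\theta^a$ for $a\in\cA^*(\theta)$, and some $b\notin\cA^*(\theta)$ is optimal under it. By lower semicontinuity, every $\KL(\theta^a,\lambda^a)$ is finite, so every $\lambda^a$ has full support, and
\[
\sum_ac_a\KL(\theta^a,\lambda^a)\le1/(1+\eta).
\]
We get a contradiction by approximating $\lambda$ with elements of $\Lambda_0(\theta)$. In $\Thet$, increase all the means outside the optimal assignment of $\theta$ by small generic amounts. In $\Tcor$, mix $\lambda$ with a small amount of the following law: the top $M$ arms are distributed as under $\theta$, and the other arms are independent, with generic means close to $1$. In both cases $b$ now beats $\cA^*(\theta)$ strictly, there are no accidental ties, and $\lambda^a$ is unchanged for $a\in\cA^*(\theta)$.

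\smallskip\noindent\emph{Continuity on $\Thet$.} Upper semicontinuity follows from the previous step and Lemma~\ref{lem:stable}, since $\Lambda(\theta)$ is locally constant. Now let $\theta_j\to\theta$ and $\lambda\in\Lambda_0(\theta)$. For large $j$, the instance with means $\mu_{ik}(\lambda)+\mu_{ik}(\theta_j)-\mu_{ik}(\theta)$ belongs to $\Lambda_0(\theta_j)$. Passing to the limit in its constraint proves the last statement of the lemma. Lower semicontinuity follows, because vectors of bounded cost have bounded suboptimal coordinates.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\theta\in\Tcor$ have means $\mu_1>\dots>\mu_K$. If some $X_k$ with $k>M$ is not independent of $(X_1,\dots,X_{M-1})$, then $\Cc(\theta)<C(\mu)$. For $K=M+1$, the ratio $C(\mu)/\Cc(\theta)$ is unbounded over $\Tcor$.
\end{lemma}

\begin{proof}
Let $V=(X_1,\dots,X_{M-1})$. Let $d_k$ be the least divergence from the law of $(V,X_k)$ to a law $Q$ with the same marginal for $V$ and with $\EE_Q[X_k]\ge\mu_M$. As in Lemma~\ref{lem:program}, $\Cc(\theta)\le\sum_{k>M}(\mu_M-\mu_k)/d_k$.

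By the chain rule, $d_k\ge\kl(\mu_k,\mu_M)$. Equality requires the minimizer $Q$ to preserve the conditional law of $V$ given $X_k$. Since $Q$ also preserves the law of $V$ and changes the mean of $X_k$, this forces $V$ and $X_k$ to be independent.

For the last statement, take $\mu_1=1/2$ and $\mu_M=1/2-\delta$. Let $X_K$ have conditional mean $\delta$ given $X_1=0$, and $1-5\delta$ given $X_1=1$. Then $\mu_K=1/2-2\delta$ and $C(\mu)\sim1/(2\delta)$. Any admissible $Q$ raises one of these two conditional means by at least $\delta$. Hence
\[
d_K\ge\tfrac12\min\{\kl(\delta,2\delta),\kl(5\delta,4\delta)\}=\Omega(\delta),
\]
and $\Cc(\theta)=O(1)$ as $\delta\to0$.
\end{proof}

\section{A two-point inequality}

The next lemma is a special case of the analyticity of symmetric Markov semigroups on $L^p$ \cite{stein}. We include a direct proof.

\begin{lemma}\label{lem:twopoint}
Let $p\ge2$ be even, let $\mu,\gamma\in(0,1)$, and let $\chi=X-\mu$, where $X$ is Bernoulli with mean $\mu$. There is a complex neighborhood of $\gamma$ such that for all $\zeta$ in it and all $A,B\in\mathbb C$,
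\[
\EE|A+\zeta\chi B|^p\le\EE|A+\chi B|^p .
\]
\end{lemma}

\begin{proof}
Normalize $|A|^2+|B|^2=1$, and let $\psi(\zeta)=\EE|A+\zeta\chi B|^p$. This is a polynomial in $\zeta$ and $\bar\zeta$. It has no terms of degree one, because $\EE[\chi]=0$. So $|\psi(\zeta)-\psi(\gamma)|\le c_3|B|^2|\zeta-\gamma|$ for $|\zeta|\le1$.

On the real line, $\psi$ is convex and $\psi'(0)=0$. For $r\in[\gamma,1]$,
\[
\psi''(r)\ge p|B|^2\,\EE\big[\chi^2|A+r\chi B|^{p-2}\big]\ge c_4|B|^2 .
\]
Here $c_4>0$ by compactness, since $A+r\chi B$ cannot vanish for both values of $\chi$. Hence $\psi(1)-\psi(\gamma)\ge c_4(1-\gamma)^2|B|^2/2$. The constants $c_3$ and $c_4$ do not depend on $(A,B)$, and the lemma follows.
\end{proof}

\end{document}
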